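# How Far Does the Disentanglement of Adversarial Robustness Extend Beyond Linear Generators?

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent space adversarial training perturbs the latent code of a generative model instead of the input. For Gaussian maximum likelihood with a linear generator, it is known to extend the data in directions of large variance, whereas standard adversarial training amplifies the small variances. The nonlinear case was left open. In this work, we keep the Gaussian likelihood loss and the $\ell_2$ latent budget, and let the generator range over all smooth invertible maps of at most linear growth that produce the data distribution exactly, in dimension $d\ge2$. We find that: 1. A mean and a covariance are the outcome of latent space adversarial training for some such generator if and only if they satisfy one explicit scalar inequality. In particular, training can shrink the large eigenvalues and amplify the small ones. 2. A Lipschitz bound restores a weaker form of disentanglement. For Gaussian data with a fixed leading spectrum and $k\ge2$ further directions of variance $\sigma^2\to0$, the largest possible average amplification of these directions is $(1-1/k+o(1))\log(1/\sigma^2)$. It is attained by generators that converge to the linear one in $C^1$.

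## 1 Introduction

Adversarial examples can be crafted by perturbing an input directly, or by perturbing its code in a generative model (Stutz et al. (2019); Lin et al. (2020)). Each attack has its own form of adversarial training, and a model trained against one is usually vulnerable to the other.

The paper *Disentangling Adversarial Robustness in Directions of the Data Manifold*, cited below as [DAR], explains this through the spectrum of the data. In the Gaussian model of Ilyas et al. (2019), standard adversarial training amplifies the small eigenvalues of the covariance. Latent space training with a linear generator that fits the data enlarges each eigenvalue in proportion to its size, and so acts mainly in directions of large variance. The generators used in practice are nonlinear, and [DAR] lists their analysis as an open problem.

A distribution has many generators, which cannot be told apart by their samples or their likelihoods. We ask which conclusions about latent space training hold for all of them.

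**Contributions:** We study Gaussian maximum likelihood under a per-sample $\ell_2$ latent budget $\varepsilon$, in dimension $d\ge2$. Our generators are smooth, invertible, of at most linear growth, and exact. In this setting we prove the following.

- The smallest excess risk over all generators is an explicit one-dimensional integral. For Gaussian data, fixed $\varepsilon$ and $d\to\infty$, it improves on the linear generator by exactly a factor $\sqrt2$.

- The possible outcomes of latent space training are exactly the parameters $\Theta$ with $W_\varepsilon(\Theta)<d$, where $W_\varepsilon$ is defined in (3). The data need not be Gaussian.

- For Gaussian data, these outcomes include every linear classifier through the origin. They also include the solution of standard adversarial training, whenever its perturbation set contains that of the linear generator.

- For Gaussian data near a subspace of codimension $k\ge2$, generators with a fixed Lipschitz bound amplify the small variance at most logarithmically. We determine the sharp constant.

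These are worst-case statements about generators. We make no claim about which generator a particular training algorithm finds.

## 2 Related Work

**Adversarial training in the Gaussian model** Ilyas et al. (2019) solved a relaxation of standard adversarial training in which the budget holds on average. [DAR, Theorem 5] solved the corresponding relaxation for a linear generator, and Xiao et al. (2022) added attacks restricted to an eigenspace. These are the closest results to ours. We treat nonlinear generators and do not relax the budget.

**Isoperimetry in the latent space** Fawzi et al. (2018) used Gaussian isoperimetry in the latent space to bound the robustness of any classifier, and noted that equality holds for latent half-spaces. Zhang et al. (2020) extended the bound to conditional generators. Our lower bound applies their idea to every level set of the loss. The resulting functional is the distortion risk measure of Wang (2000). The new part is the converse: this bound is the only constraint on the trained model, even when the data distribution is fixed and the generator is a diffeomorphism.

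**Non-uniqueness of generators** Measure-preserving changes of the latent variable are the classical obstruction to identifying generative models (Hyvärinen and Pajunen (1999); Locatello et al. (2019)). Morel et al. (2022) use them to modify a normalizing flow without changing its density. An attack takes a maximum over a ball, so we have to control such maps pointwise, and approximation in measure is not enough. Our tools are those of Moser (1965) and Boothby (1969).

**Lipschitz generators** Lipschitz bounds are known to limit the distributions that a generator can produce (Salmona et al. (2022)). We ask how they limit attacks when the distribution is produced exactly. Our extremal example borrows the Gaussian-preserving thermostat field of Nosé (1984) and Hoover (1985).

## 3 Problem Description

We write $|\cdot|$ for the Euclidean norm, $B(z,\varepsilon)$ for the closed ball, $\gamma=\mathcal N(0,I_d)$, and $\Phi$ for the standard normal distribution function. Throughout, $d\ge2$ and $\varepsilon>0$.

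As in [DAR], the two classes are mirror images, so it suffices to consider the distribution $\mathcal D$ of one class. The learner fits $\Theta=(\mu,\Sigma)$, with $\Sigma\succ0$, using the loss
$$\ell(x;\Theta)=\tfrac12Q_\Theta(x)+\tfrac12\log\det\Sigma,\qquad Q_\Theta(x)=(x-\mu)^T\Sigma^{-1}(x-\mu).$$
It then classifies by $\operatorname{sgn}(\mu^T\Sigma^{-1}x)$. Standard training returns the mean and covariance $\Theta_*=(\mu_*,\Sigma_*)$ of $\mathcal D$.

**Original space adversarial training:** For a compact perturbation set $K\ni0$, the problem is
$$\min_\Theta\ \mathbb E_{x\sim\mathcal D}\max_{\Delta\in K}\ell(x+\Delta;\Theta).\tag{1}$$

**Latent space adversarial training:** For a generator $G$, the problem is
$$\min_\Theta\ \mathcal L_G(\Theta),\qquad \mathcal L_G(\Theta)=\mathbb E_{z\sim\gamma}\max_{|\Delta|\le\varepsilon}\ell(G(z+\Delta);\Theta).\tag{2}$$
When $G$ is invertible and produces $\mathcal D$, this is problem (2) of [DAR] with encoder $G^{-1}$.

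## 4 Theoretical Analysis

In this section we state the results. All proofs are in Appendix A.

### 4.1 Theoretical Model Setup

**Generative model** Let $\mathcal G$ be the set of $C^\infty$ diffeomorphisms $G$ of $\mathbb R^d$ such that
$$G_\#\gamma=\mathcal D\qquad\text{and}\qquad \sup_z\frac{|G(z)|}{1+|z|}<\infty.$$

**Data** We assume only that $\mathcal G$ is nonempty, and we fix $G_0\in\mathcal G$. Then $\mathcal D$ has a smooth positive density $f$. If $\mathcal D$ is Gaussian, $\mathcal G$ contains $G_{\rm lin}(z)=\mu_*+\Sigma_*^{1/2}z$. The rank-$q$ Gaussian of [DAR] is covered, for $q\ge2$, by taking $\mathbb R^d$ to be its affine hull.

### 4.2 Minimax Problem of Latent Space Adversarial Training

Put
$$V_G(\Theta)=\mathbb E\max_{|\Delta|\le\varepsilon}Q_\Theta(G(z+\Delta)).$$
The excess risk of the non-robust model is
$$\mathcal E(G)=\mathcal L_G(\Theta_*)-\mathbb E_{\mathcal D}\,\ell(x;\Theta_*)=\tfrac12\big(V_G(\Theta_*)-d\big).$$

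**Lemma 1** (Optimality conditions). *Let $G\in\mathcal G$.*

*(a) Problem (2) has a unique solution $\Theta_G=(\mu_G,\Sigma_G)$.*

*(b) $V_G(\Theta_G)=d$.*

*(c) If an optimal attack against $\Theta=(\mu,\Sigma)$ produces examples with mean $\mu$ and covariance $\Sigma$, then $\Theta=\Theta_G$.*

*(d) $\operatorname{tr}(\Sigma_*^{-1}\Sigma_G)\le d+2\mathcal E(G)$.*

For Gaussian data, part (c) with the attack $\Delta=\varepsilon z/|z|$ gives
$$\Theta_{G_{\rm lin}}=(\mu_*,c_d\Sigma_*),\qquad c_d=\mathbb E(|z|+\varepsilon)^2/d .$$
This is the per-sample analogue of [DAR, Theorem 5].

### 4.3 Excess Risk Analysis

The following quantity depends on the data and the budget, but not on the generator:
$$W_\varepsilon(\Theta)=\int_0^\infty\Phi\Big(\Phi^{-1}\big(\mathcal D\{Q_\Theta>t\}\big)+\varepsilon\Big)\,dt.\tag{3}$$

**Theorem 2** (Excess risk). *For every $\Theta$,*
$$\inf_{G\in\mathcal G}V_G(\Theta)=W_\varepsilon(\Theta),\qquad \sup_{G\in\mathcal G}V_G(\Theta)=\infty,$$
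*and the infimum is not attained. In particular, $\inf_{G\in\mathcal G}\mathcal E(G)=\frac12(W_\varepsilon(\Theta_*)-d)$.*

**Corollary 3** (Excess risk for Gaussian data). *If $\mathcal D$ is Gaussian, $\varepsilon$ is fixed and $d\to\infty$, then*
$$\mathcal E(G_{\rm lin})\sim\varepsilon\sqrt d\qquad\text{and}\qquad\inf_{G\in\mathcal G}\mathcal E(G)\sim\varepsilon\sqrt{d/2}.$$

### 4.4 Saddle Point Analysis

Lemma 1(b) and Theorem 2 force $W_\varepsilon(\Theta_G)<d$. Our main result says that there is no other restriction.

**Theorem 4** (Main result: All possible saddle points).
$$\{\Theta_G: G\in\mathcal G\}=\{\Theta: W_\varepsilon(\Theta)<d\}.$$
*Each $\Theta=(\mu,\Sigma)$ in this set is obtained from a generator that equals $G_0$ outside a compact set, and whose optimal adversarial examples against $\Theta$ have mean $\mu$ and covariance $\Sigma$.*

The condition involves only the distribution of the scalar $Q_\Theta(x)$, and it is invariant under affine changes of coordinates. It therefore does not distinguish directions of large variance from directions of small variance. By the last sentence of the theorem, the same freedom applies to the covariance of the adversarial examples, which is the quantity measured in the experiments of [DAR].

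### 4.5 Lipschitz Generators

The generators of Theorem 4 may have very large derivatives. We now bound the derivative, and consider the spectrum of probabilistic PCA:
$$\mathcal D=\mathcal N\big(\mu_*,\operatorname{diag}(\Lambda_q,\sigma^2I_k)\big),\qquad d=q+k.$$
Here $\Lambda_q\succ0$ is diagonal with largest entry $\lambda_1$. The latent space still has dimension $d$. Let $\mathcal G_\kappa$ be the set of $\kappa$-Lipschitz members of $\mathcal G$. The average amplification of the small variance is
$$\alpha(G)=\frac1{k\sigma^2}\sum_{i>q}(\Sigma_G)_{ii}.$$

**Theorem 5** (Sharp amplification of the small variance). *Fix $q\ge1$, $k\ge2$, $\Lambda_q$, $\varepsilon$ and $\kappa\ge\sqrt{\lambda_1}$. As $\sigma\to0$,*
$$\sup_{G\in\mathcal G_\kappa}\alpha(G)=\Big(1-\frac1k+o(1)\Big)\log\frac1{\sigma^2},\qquad \sup_{G\in\mathcal G_\kappa}\mathcal E(G)=(k-1+o(1))\log\frac1\sigma .$$
*Both asymptotics are attained by $\sqrt{\lambda_1}$-Lipschitz generators $G_\sigma$ such that $G_\sigma-G_{\rm lin}$ and its derivative tend to zero uniformly. The leading $q\times q$ block of $\Sigma_{G_\sigma}$ tends to $c_q\Lambda_q$.*

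For these generators, the large variances are multiplied by a bounded factor and the small variance by an unbounded one.

A separation from standard training nevertheless survives. In (1) with $K=B(0,\varepsilon')$, every inner maximum of $Q_\Theta$ is at least $\varepsilon'^2/\lambda_{\min}(\Sigma)$. Lemma 1(b) also holds for (1), so the solution has $\lambda_{\min}(\Sigma)\ge\varepsilon'^2/d$. Table 1 collects the four cases.

| Training | Amplification of $\sigma^2$ |
|---|---|
| Latent space, linear generator | $c_d$ |
| Latent space, supremum over $\mathcal G_\kappa$ | $(1-1/k+o(1))\log(1/\sigma^2)$ |
| Original space, $\ell_2$ radius $\varepsilon'$ | at least $\varepsilon'^2/(d\sigma^2)$ |
| Latent space, supremum over $\mathcal G$ | $\infty$ |

Table 1: Amplification of the small variance on the same Gaussian data.

## 5 Examples

In this section $\mathcal D$ is Gaussian. Theorem 2 gives $W_\varepsilon(\Theta)<V_{G_{\rm lin}}(\Theta)$. By Theorem 4 and Minkowski's inequality, $\Theta$ is therefore the outcome of latent space training for some $G\in\mathcal G$ whenever
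$$\sqrt{\operatorname{tr}(\Sigma^{-1}\Sigma_*)+Q_\Theta(\mu_*)}+\varepsilon\,\|\Sigma^{-1/2}\Sigma_*^{1/2}\|_{\rm op}\le\sqrt d.\tag{4}$$

**The directions can be reversed** Take $d=784$, and split the spectrum into the 30 largest and the 754 smallest eigenvalues, as [DAR] does for MNIST. Keep the mean, halve the large eigenvalues and double the small ones. The left side of (4) is $\sqrt{437}+\sqrt2\,\varepsilon$, which is below $28$ for all $\varepsilon\le5$.

**Latent space training can equal standard adversarial training** Let $\Theta_r$ solve (1), where $K\supseteq\Sigma_*^{1/2}B(0,\varepsilon)$. For instance, $K$ can be an $\ell_2$ or $\ell_\infty$ ball of radius at least $\varepsilon\sqrt{\lambda_{\max}(\Sigma_*)}$. Then
$$W_\varepsilon(\Theta_r)<V_{G_{\rm lin}}(\Theta_r)\le\mathbb E\max_{\Delta\in K}Q_{\Theta_r}(x+\Delta)=d .$$
Hence $\Theta_G=\Theta_r$ for some $G\in\mathcal G$.

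**The classifier is arbitrary** For any $\mu$ and any $\varepsilon$, the pair $(\mu,s\Sigma_*)$ satisfies (4) when $s$ is large. Thus every linear classifier through the origin occurs. The choice $\mu=-\mu_*$ gives the opposite of the Bayes classifier.

## 6 Conclusion

For Gaussian maximum likelihood, we determined every possible outcome of latent space adversarial training with generators in $\mathcal G$. The data distribution imposes one scalar inequality, and the preference for large variance depends on the generator. For Gaussian data near a subspace, a Lipschitz bound restores a separation: latent space training amplifies the small variance at most logarithmically, whereas standard training amplifies it at least polynomially.

**Future works** Theorem 5 bounds neither the encoder nor the higher derivatives of the generator, and such bounds may lower its constant. We also do not know the full set of outcomes for a given Lipschitz bound, or the analogue of Theorem 4 for nonconvex losses.

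## Overview

Section A.1 proves Lemma 1. Section A.2 constructs the generators that are used for Theorem 2 in A.3 and for Theorem 4 in A.4. Section A.5 proves Theorem 5.

## A Proof of the Theorems

The constant $C$ may change from line to line. For an open set $U$, let $\operatorname{Diff}(U)$ be the group of smooth diffeomorphisms of $\mathbb R^d$ that are the identity outside a compact subset of $U$. Let $\operatorname{Diff}_{\mathcal D}(U)$ be the subgroup that preserves $\mathcal D$. We use two known results.

**Gaussian isoperimetry** (Borell (1975); Sudakov and Tsirelson (1978)). For a Borel set $A$ and $s>0$,
$$\Phi^{-1}(\gamma(A+B(0,s)))\ge\Phi^{-1}(\gamma(A))+s.$$
If $0<\gamma(A)<1$, the Gaussian perimeter of $A$ is at least $\Phi'(\Phi^{-1}(\gamma(A)))$. Equality holds only for half-spaces, up to null sets (Carlen and Kerce (2001)).

**Moser's theorem, compactly supported form** (Moser (1965)). Let $U$ be open and connected. Let $f_0,f_1$ be smooth positive densities on $U$ that agree outside a compact subset and have equal finite mass. Then some element of $\operatorname{Diff}(U)$ pushes $f_0$ to $f_1$.

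### A.1 Minimax Problem

**Proof of Lemma 1.** We prove the lemma for any objective $\mathcal L(\Theta)=\mathbb E\max_{x\in S}\ell(x;\Theta)$, where $S$ is a random compact set with $\mathbb E\max_S|x|^2<\infty$ that contains a random point with nonsingular covariance. This covers both (1) and (2).

(a) Use the variables $A=\Sigma^{-1/2}$ and $b=A\mu$. Then
$$\mathcal L=\tfrac12\mathbb E\max_{x\in S}|Ax-b|^2-\log\det A\tag{5}$$
is finite and convex. It is strictly convex along segments on which $A$ varies, because of the last term. For fixed $A$, it is $|b|^2/2$ plus a convex function of $b$. So it is strictly convex. It also dominates the standard loss of the random point, whose sublevel sets are compact. Hence there is exactly one minimizer.

(b) Replace $\Sigma$ by $s\Sigma$ and differentiate at $s=1$.

(c) Let $X\in S$ be the optimal adversarial example. For every $\Theta'$,
$$\mathcal L(\Theta')\ge\mathbb E\,\ell(X;\Theta')\ge\mathbb E\,\ell(X;\Theta)=\mathcal L(\Theta).$$

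(d) Let $\Theta$ be the minimizer and $s>0$. Completing the square gives $Q_\Theta+sQ_{\Theta_*}=Q_{\Theta_s}+c_s$, with $c_s\ge0$ and $\Sigma_s^{-1}=\Sigma^{-1}+s\Sigma_*^{-1}$. Therefore
$$0\le2\mathcal L(\Theta_s)-2\mathcal L(\Theta)\le s\,\mathbb E\max_SQ_{\Theta_*}-\log\det(I+s\Sigma\Sigma_*^{-1}).$$
Divide by $s$ and let $s\to0$. $\square$

**Lemma 6** (Optimal perturbation). *For $G\in\mathcal G$ and any $\Theta$, the inner maximizer in (2) is unique for almost every $z$.*

Proof: Let $F=Q_\Theta\circ G$. Its gradient is nonzero wherever $F>0$. The function $m(z)=\max_{|\Delta|\le\varepsilon}F(z+\Delta)$ is positive and locally Lipschitz, hence differentiable almost everywhere.

Let $z$ be a point of differentiability and let $\Delta$ be a maximizer. Since $m\ge F(\cdot+\Delta)$ with equality at $z$, we have $\nabla m(z)=\nabla F(z+\Delta)\neq0$. The Lagrange condition then gives $\Delta=\varepsilon\nabla m(z)/|\nabla m(z)|$. $\square$

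### A.2 Construction of Generators

A *cell* is the image of a nonempty compact convex set under a smooth diffeomorphism of $\mathbb R^d$.

**Lemma 7** (Moving points and cells). *Let $U$ be open and connected, and let $P\subset U$ be a cell.*

*(a) Given distinct points $x_1,\dots,x_N\in U$ and vectors $v_1,\dots,v_N$, there is a smooth field $X$, compactly supported in $U$ and linear in the $v_i$, with $\operatorname{div}(fX)=0$ and $X(x_i)=v_i$.*

*(b) Any $N$ distinct points of $U$ can be sent to any $N$ distinct points of $U$ by an element of $\operatorname{Diff}_{\mathcal D}(U)$.*

*(c) $U\setminus P$ is connected.*

*(d) If $U'\subset U$ is open and connected and $\mathcal D(U')>\mathcal D(P)$, then some $T\in\operatorname{Diff}_{\mathcal D}(U)$ satisfies $T(P)\subset U'$.*

Proof: (a) For $i\ne j$, the field $X=f^{-1}(\partial_j\psi\,e_i-\partial_i\psi\,e_j)$ satisfies $\operatorname{div}(fX)=0$. A suitable $\psi$, supported in a small ball around a given point, makes $X=e_i$ at that point. Take linear combinations of such fields, using disjoint balls.

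(b) The flows of these fields preserve $\mathcal D$. Composing $d$ of them shows that the orbit of every point is open, so the group is transitive on $U$. Since $d\ge2$, deleting finitely many points leaves $U$ connected. We can thus move the points one at a time, through an intermediate configuration disjoint from the two given ones.

(c) Write $P=\Psi(A)$ with $A$ convex. For small $s$, the set $O=\Psi(\{\operatorname{dist}(\cdot,A)<s\})$ lies in $U$. The set $O\setminus P$ is connected, because $A$ is convex and $d\ge2$. A separation $U\setminus P=U_1\sqcup U_2$ with $O\setminus P\subset U_1$ would give the separation $U=(U_1\cup O)\sqcup U_2$, which is impossible.

(d) Pick $a\in A$. Cut off the field $z\mapsto a-z$ outside a small neighborhood of $A$, and conjugate its flow by $\Psi$. This shrinks $P$ into any neighborhood of $\Psi(a)$. Together with (b), it gives $\psi\in\operatorname{Diff}(U)$ with $\psi(P)\subset U'$. It remains to correct the measure.

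Let $g$ be the density of $\psi_\#\mathcal D$. Choose distinct smooth cutoffs $0\le\beta_1\le\beta_2\le1$, compactly supported in $U'$, with $\beta_1=1$ near $\psi(P)$. The integral $\int_{U'}(\beta_1g+(1-\beta_2)f)$ can be made arbitrarily close to $\mathcal D(P)$, so we can make it smaller than $\mathcal D(U')$. For a suitable $c>0$, the positive density
$$f_0=\beta_1g+(1-\beta_2)f+c(\beta_2-\beta_1)f$$
then has mass $\mathcal D(U')$ on $U'$. Moser's theorem gives $\chi_1\in\operatorname{Diff}(U')$ pushing $f_0$ to $f$.

Put $P'=\chi_1\psi(P)\subset U'$. The density of $(\chi_1\psi)_\#\mathcal D$ equals $f$ near $P'$ and outside a compact subset of $U$. By (c) and Moser's theorem, some $\chi_2\in\operatorname{Diff}(U\setminus P')$ pushes it to $f$. Take $T=\chi_2\chi_1\psi$. $\square$

Theorems 2 and 4 are invariant under affine changes of the data coordinates. **From here to the end of A.4 we assume $\Theta=(0,I)$, so that $Q_\Theta(x)=|x|^2$.**

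Define $r(a)>0$ by $\mathcal D\{|x|<r(a)\}=\Phi(a)$. This function is continuous and strictly increasing. The growth bound on $G_0$ gives $r(a)\le C(1+a_+)$. Comparing tail probabilities with (3) gives
$$W_\varepsilon(\Theta)=\mathbb E\,r(z_1+\varepsilon)^2.\tag{6}$$

A *staircase* consists of numbers $-\infty=a_0<a_1<a_2<\cdots$ tending to infinity and points $x_1,x_2,\ldots\in\mathbb R^d$ such that, for all $j$,
$$r(a_j)<|x_j|<|x_{j+1}|,\qquad |x_j|\le C(1+(a_{j-1})_+).$$
Its *target* is the random vector $Y(z)$ that equals $x_j$ when $z_1+\varepsilon\in(a_{j-1},a_j]$.

Put $x_0=0$, choose $\rho_j$ with $\max(r(a_j),|x_{j-1}|)<\rho_j<|x_j|$, and let
$$K_j=\operatorname{conv}\big(B(0,\rho_j)\cup\{x_j\}\big),\qquad U_j=\operatorname{int}K_j .$$
Then $K_j\subset U_{j+1}$ and $\mathcal D(U_j)>\Phi(a_j)$. Every $x\in K_j$ has the form $(1-t)x_j+tb$ with $|b|\le\rho_j$. It follows that, for some $\eta_j>0$,
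$$|x|^2\le|x_j|^2-\eta_j|x-x_j|\qquad\text{for all }x\in K_j.\tag{7}$$

The next lemma sends large parts of nested latent half-spaces into the $K_j$, and stretches a fine net in each layer out to the tip $x_j$.

**Lemma 8** (Realizing a staircase). *For every staircase there are $G_n\in\mathcal G$, each equal to $G_0$ outside a compact set, with the following properties.*

*(i) $|G_n(z)|\le C(1+|z|)$, uniformly in $n$.*

*(ii) If $z_1+\varepsilon\in(a_{j-1},a_j)$, then $G_n(B(z,\varepsilon))\subset K_j$ for large $n$, and the distance from $x_j$ to $G_n(B(z,\varepsilon))$ tends to zero.*

Proof: Take $n$ with $a_n>|a_1|$. Put $A_0=\emptyset$ and
$$A_j=\{z:|z|\le a_n,\ z_1\le a_j\},\qquad 1\le j\le n.$$
In this proof only, replace $U_{n+1}$ by a centered open ball of radius $C(1+a_n)$ that contains $K_n$ and $G_0(A_n)$. We start from $G=G_0$ and repeatedly compose on the left with elements of $\operatorname{Diff}_{\mathcal D}(U_{n+1})$.

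*Nesting.* Proceed through $j=n,\dots,1$. At step $j$, the cell $G(A_j)$ lies in $U_{j+1}$ and has mass $\gamma(A_j)\le\Phi(a_j)<\mathcal D(U_j)$. By Lemma 7(d), we can move it into $U_j$ with a map supported in $U_{j+1}$. This map preserves every $U_i$ with $i>j$. At the end,
$$G(A_j)\subset U_j\qquad\text{for all }j\le n.\tag{8}$$

*Stretching.* Choose a finite $1/n$-net $N_j\subset A_j\setminus A_{j-1}$ for each $j\le n$, and proceed through $j=1,\dots,n$. By Lemma 7(c), the open set
$$U_j\setminus G\Big(A_{j-1}\cup\bigcup_{i\ne j}N_i\Big)$$
is connected. It contains $G(N_j)$. It also contains points arbitrarily close to $x_j$, since $x_j\in\partial U_j$ and $G(A_{j-1})$ is a compact subset of $U_j$.

By Lemma 7(b), a map supported in this set moves all of $G(N_j)$ to within $1/n$ of $x_j$. It fixes the images of the other nets and of the $A_i$ with $i<j$, and it preserves $U_i$ for $i\ge j$. Hence (8) is maintained. Let $G_n$ be the final generator.

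*Property (i).* If $|z|\le a_n$, then $z\in A_j\setminus A_{j-1}$ for some $j$, and $|G_n(z)|\le|x_j|\le C(1+|z|)$. If $|z|>a_n$, then $|G_n(z)|\le\max(C(1+a_n),|G_0(z)|)\le C(1+|z|)$.

*Property (ii).* For large $n$, the ball $B(z,\varepsilon)$ lies in $A_j$. It contains a fixed open ball on which the first coordinate exceeds $a_{j-1}$, so it meets $N_j$ for large $n$. $\square$

**Lemma 9** (Isotropic staircases). *For every $t>W_\varepsilon(\Theta)$, there is a staircase with $\mathbb EY=0$ and $\mathbb EYY^T=(t/d)I$. Conditionally on $Y\in\{x_1,\dots,x_{2d}\}$, its target also has mean zero, and its second moment is a positive multiple of $I$.*

Proof: Put $b_0=-\infty$ and $b_m=-1/\delta+m\delta$ for $m\ge1$. Let $p_m=\Pr(b_{m-1}<z_1+\varepsilon\le b_m)$. By (6) and dominated convergence, we can fix $\delta>0$ so small that
$$\sum_mp_m\,r(b_{m+1})^2<t.$$

For each $m$, choose numbers
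$$r(b_m)<s_1<s_1'<\dots<s_d<s_d'<r(b_{m+1}).$$
Split $(b_{m-1},b_m]$ into $2d$ consecutive intervals, and assign to them the points $s_1e_1,-s_1'e_1,\dots,s_de_d,-s_d'e_d$. Choose the intervals so that the probabilities of $s_ie_i$ and $-s_i'e_i$ are proportional to
$$\frac1{s_i(s_i+s_i')}\qquad\text{and}\qquad\frac1{s_i'(s_i+s_i')},$$
with the same proportionality constant for all $i$. Each axis then contributes zero to the mean and the same amount to the second moment.

This defines a staircase. On each block of $2d$ steps, its target has conditional mean zero and an isotropic second moment. Moreover, $\mathbb E|Y|^2<t$. Multiply all the points by the factor that makes $\mathbb E|Y|^2=t$. This factor exceeds one, so the result is still a staircase. $\square$

### A.3 Excess Risk Analysis

**Proof of Theorem 2.** Let $G\in\mathcal G$ and $t>0$. The set $A=\{z:|G(z)|^2>t\}$ has a smooth compact boundary and measure in $(0,1)$, so it is not a half-space, even up to a null set.

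Its Gaussian perimeter is the derivative of $\gamma(A+B(0,s))$ at $s=0$. Hence the isoperimetric inequality is strict for small $s\in(0,\varepsilon)$. Applying the inequality again with radius $\varepsilon-s$ gives
$$\Pr\Big(\max_{|\Delta|\le\varepsilon}|G(z+\Delta)|^2>t\Big)=\gamma(A+B(0,\varepsilon))>\Phi\big(\Phi^{-1}(\mathcal D\{|x|^2>t\})+\varepsilon\big).$$
Integrating over $t$ gives $V_G(\Theta)>W_\varepsilon(\Theta)$.

Conversely, take any $t>W_\varepsilon(\Theta)$, and apply Lemma 8 to the staircase of Lemma 9. By (7) and dominated convergence, $V_{G_n}(\Theta)\to\mathbb E|Y|^2=t$. This gives both the infimum and the supremum. $\square$

**Proof of Corollary 3.** First, $\mathcal E(G_{\rm lin})=\varepsilon\,\mathbb E|z|+\varepsilon^2/2\sim\varepsilon\sqrt d$.

For $\Theta=\Theta_*$, the variable $r(z_1)^2$ has the $\chi^2_d$ distribution. Put $h_d=(r^2-d)/\sqrt{2d}$. The central limit theorem gives $h_d(a)\to a$ for every $a$. Since $\mathbb E\,h_d(z_1)^2=1$, the convergence also holds weakly in $L^2$ of the Gaussian measure. By (6),
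$$\frac{W_\varepsilon(\Theta_*)-d}{\sqrt{2d}}=\mathbb E\big[h_d(z_1)e^{\varepsilon z_1-\varepsilon^2/2}\big]\longrightarrow\mathbb E\big[z_1e^{\varepsilon z_1-\varepsilon^2/2}\big]=\varepsilon .$$
The claim follows from Theorem 2. $\square$

### A.4 Saddle Point Analysis

**Proof of Theorem 4.** Necessity follows from Lemma 1(b) and Theorem 2.

Suppose that $W_\varepsilon(\Theta)<d$. Take the staircase of Lemma 9 with $t=d$, and the generators $G_n$ of Lemma 8. Their adversarial examples have approximately the required moments. We remove the error with a finite-dimensional correction.

*Step 1: A family of corrections.* Let $v=(b,A)$, where $b\in\mathbb R^d$ and $A$ is a symmetric matrix. Lemma 7(a) gives a field $X_v$, linear in $v$ and compactly supported in $\{|x|<\rho_{2d+1}\}$, with
$$\operatorname{div}(fX_v)=0,\qquad X_v(x_j)=b+Ax_j\quad\text{for }j\le2d.$$
Let $R_v$ be its time-one map. It preserves $\mathcal D$ and is smooth in $(v,x)$.

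There is $v_0>0$ such that, for all $|v|\le v_0$ and all $j$,
$$x_j\text{ is the unique maximizer of }|R_vx|\text{ on }K_j.\tag{9}$$
For $j>2d$, this holds because $R_v$ preserves $\{|x|<\rho_{2d+1}\}$ and fixes every point outside it. For each of the finitely many $j\le2d$, it follows from (7), because $|R_vx|^2-|x|^2$ has Lipschitz constant $O(|v|)$ on $K_j$.

*Step 2: The limiting moments.* Define
$$M(v)=\big(\mathbb E\,R_vY,\ \ \mathbb E\,(R_vY)(R_vY)^T-I\big).$$
The map $R_v$ moves only the first $2d$ values of $Y$. Hence $M$ is smooth, and Lemma 9 gives
$$M(0)=0,\qquad DM(0)(b,A)=(c\,b,\ c'A)\quad\text{with }c,c'>0.$$
Decrease $v_0$ so that $|v-DM(0)^{-1}M(v)|\le v_0/2$ whenever $|v|\le v_0$.

*Step 3: The actual moments.* We have $R_v\circ G_n\in\mathcal G$. Let $Y_{n,v}(z)$ be the maximizer of $|x|$ on $R_vG_n(B(z,\varepsilon))$. By Lemma 6, it is unique for almost every $z$. It is bounded by $C(1+|z|)$, uniformly in $n$ and $v$.

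Define $M_n(v)$ in the same way as $M(v)$, with $Y_{n,v}$ in place of $R_vY$. Uniqueness of the maximizer and dominated convergence show that $M_n$ is continuous.

Suppose that $v_n\to v$ and $z_1+\varepsilon\in(a_{j-1},a_j)$. Write $Y_{n,v_n}(z)=R_{v_n}\xi_n$. By Lemma 8(ii), every limit point $\xi$ of $(\xi_n)$ lies in $K_j$ and satisfies $|R_v\xi|\ge|R_vx_j|$. By (9), $\xi=x_j$. Dominated convergence gives $M_n(v_n)\to M(v)$. The same holds along subsequences, so $M_n\to M$ uniformly on $\{|v|\le v_0\}$.

*Step 4: An exact solution.* For large $n$, the continuous map $v\mapsto v-DM(0)^{-1}M_n(v)$ sends the ball $\{|v|\le v_0\}$ into itself. Brouwer's theorem gives $v$ with $M_n(v)=0$.

The generator $G=R_v\circ G_n$ equals $G_0$ outside a compact set. Its optimal adversarial examples against $(0,I)$ have mean $0$ and covariance $I$. By Lemma 1(c), $\Theta_G=(0,I)$. $\square$

### A.5 Lipschitz Generators

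We may assume that $\mu_*=0$. Constants may depend on $q,k,\Lambda_q,\varepsilon$ and $\kappa$. By Lemma 1(d),
$$k\,\alpha(G)\le d+2\mathcal E(G).$$
It therefore suffices to prove the upper bound for $\mathcal E$ and the lower bound for $\alpha$.

**Proof of the upper bound in Theorem 5.** Let $G\in\mathcal G_\kappa$ and $\rho=\sigma/\kappa\le1$. Fix $z$, and write $G(z)=(x',\sigma w)$ with $x'\in\mathbb R^q$. Suppose that $|w|>1+\sqrt k$.

Consider the ray $\Gamma=\{(x',s\sigma w):s\ge1\}$. Since $G$ is a homeomorphism, $G^{-1}(\Gamma)$ is connected and unbounded. It contains $z$, so it contains points at distance $2\rho i$ from $z$ for $i=0,\dots,\lfloor1/(2\rho)\rfloor$.

The open balls of radius $\rho$ around these points are disjoint and lie in $B(z,2)$. Their union has Gaussian measure at least
$$C^{-1}\sigma^{d-1}e^{-(|z|+2)^2/2}.$$
The image of the union lies within distance $\sigma$ of $\Gamma$. It is thus contained in
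$$\{(\tilde x,\sigma\tilde w):|\tilde x-x'|\le\sigma,\ |\tilde w|\ge|w|-1\}.$$
By Gaussian concentration, this set has $\mathcal D$-measure at most $C\sigma^qe^{-(|w|-1-\sqrt k)^2/2}$. Comparing the two measures and using $d-1-q=k-1$, we obtain
$$|w|\le\sqrt{2(k-1)\log(1/\sigma)}+|z|+C .$$
This also holds when $|w|\le1+\sqrt k$.

Since $G$ is $\kappa$-Lipschitz and has mean zero, $|x'|\le\kappa(|z|+\sqrt d)$. Applying both bounds at $z+\Delta$ gives
$$V_G(\Theta_*)\le2(k-1)\log(1/\sigma)+O\big(\sqrt{\log(1/\sigma)}\big),$$
uniformly over $G\in\mathcal G_\kappa$. $\square$

For the lower bound, we need a Gaussian-preserving map that carries a thin tube far from the origin and has an almost optimal Lipschitz constant.

**Lemma 10** (A Gaussian vortex). *Let $n=k-1\ge1$. For large $J$, there is a smooth diffeomorphism $T_J$ of $\mathbb R^k=\mathbb R\times\mathbb R^n$ that preserves $\mathcal N(0,I_k)$ and has the following properties as $J\to\infty$.*

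*(i) It is the identity outside a centered ball of radius $(1+o(1))\sqrt{2J}$.*

*(ii) $\operatorname{Lip}(T_J)\le\exp(J/n+C\sqrt J)$.*

*(iii) Uniformly for $|p_0|\le1$, the set $(2J)^{-1/2}\,T_J\big(B((p_0,0),Ce^{-J/n})\big)$ comes within $o(1)$ of every point of the unit sphere.*

Proof: Write $w=(p,y)$, and consider the field $X$ given by
$$\dot p=n-|y|^2,\qquad\dot y=py .$$
It satisfies $\operatorname{div}X=np=w\cdot X$, so it preserves the Gaussian measure. On $\{y\ne0\}$ it conserves
$$H=\tfrac12|w|^2-n\log|y| .$$
On the compact shell $\Omega=\{|H-J|\le1\}$, we have
$$|y|\ge e^{-(J+1)/n},\qquad|w|\le(1+o(1))\sqrt{2J}.\tag{10}$$

Write $y=e^u\omega$ with $|\omega|=1$. The direction $\omega$ is constant along the flow, and
$$\dot u=p,\qquad\dot p=n-e^{2u}.\tag{11}$$
The function $H$ is strictly convex and coercive in $(u,p)$. So the orbits in $\Omega$ are closed convex curves around $(u_*,0)$, where $e^{2u_*}=n$.

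Their periods are at most $C_1\sqrt J$. Indeed, on each of the two arcs $\{e^{2u}\le n/2\}$ and $\{e^{2u}\ge2n\}$, the variable $p=O(\sqrt J)$ moves monotonically with speed at least $n/2$. On the other two arcs, $u$ crosses a bounded interval with speed at least $\sqrt J$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(-1,1)$ with $\chi(0)=1$, and put
$$\tau(H)=2C_1\sqrt J\,\chi(H-J).$$
Let $T_J$ be the time-one map of $\tau(H)X$, extended by zero outside $\Omega$. Since $H$ is conserved, $T_J$ preserves the Gaussian measure, and it moves each point along $X$ for time $\tau(H)$. Property (i) follows from (10).

*Property (ii).* The Jacobian matrix of the field (11) has norm at most $1+2e^{2u}$. Along an orbit in $\Omega$,
$$\int_0^\tau e^{2u}\,dt=n\tau+p(0)-p(\tau)=O(\sqrt J).$$
By Grönwall's inequality, the time-$\tau$ map of (11) has derivative of norm $e^{O(\sqrt J)}$. The dependence of $\tau$ on $H$ adds a term that is polynomially bounded in $J$, by (10).

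The coordinate change $(p,y)\mapsto(p,u,\omega)$ has derivative of norm at most $\max(1,1/|y|)\le e^{(J+1)/n}$. Its inverse has derivative of norm $O(\sqrt J)$. Multiplying the three bounds proves (ii).

*Property (iii).* Fix $p_0$ and $\omega$. There is a segment of points $(p_0,s\omega)$, with $0<s\le Ce^{-J/n}$, along which $H$ runs from $J$ to $J+1$. In the $(u,p)$ plane it lies in $\{u<u_*\}$, so its angle around $(u_*,0)$ varies by less than $\pi$.

The map $T_J$ turns the first endpoint through at least two full revolutions and fixes the second. The lifted angle of the image therefore sweeps an interval of length greater than $3\pi$. Hence some subarc of the image crosses the half-plane $\{u\ge u_*\}$ and joins its two boundary rays $\{u=u_*,\ \pm p>0\}$.

On this subarc, $\sqrt n\le|y|\le C\sqrt J$, so
$$|w|^2=2H+2n\log|y|=(1+o(1))\,2J.$$
At its ends, $w/\sqrt{2J}=(\pm1,0)+o(1)$. The rescaled subarc thus passes within $o(1)$ of every point $(\cos\vartheta,\omega\sin\vartheta)$ with $0\le\vartheta\le\pi$. Letting $\omega$ vary proves (iii). $\square$

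**Proof of the lower bound in Theorem 5.** Put
$$J=(k-1)\log(1/\sigma)-\log^{3/4}(1/\sigma).$$
By Lemma 7(b), there is a compactly supported Gaussian-preserving diffeomorphism $S_m$ of $\mathbb R^k$ that sends a finite $1/m$-net of $B(0,m)$ into the segment $[-1,1]\times\{0\}$. Let $m=m(J)\to\infty$ so slowly that $\operatorname{Lip}(S_m)$, $\operatorname{Lip}(S_m^{-1})$ and the radius of the support of $S_m$ are all at most $J^{1/4}$. Define
$$T=T_J\circ S_m,\qquad G_\sigma(z',w)=\big(\Lambda_q^{1/2}z',\ \sigma T(w)\big).$$
Then $G_\sigma\in\mathcal G$, and Lemma 10 gives
$$\sigma\operatorname{Lip}(T)\le J^{1/4}\exp\Big(C\sqrt J-\frac{\log^{3/4}(1/\sigma)}{k-1}\Big)\to0,\qquad \sigma\sup_w|T(w)-w|\le C\sigma\sqrt J\to0 .$$
Hence $G_\sigma$ is $\sqrt{\lambda_1}$-Lipschitz for small $\sigma$, and $G_\sigma-G_{\rm lin}\to0$ in $C^1$.

It remains to find the solution of (2). Rescale the data so that the generator becomes $(z',T(w)/\sqrt{2J})$. This map is bounded by $C(1+|z|)$, uniformly in $\sigma$.

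Fix $z=(z',w)$. By Lemma 10(i), the image of $B(z,\varepsilon)$ lies in $B(z',\varepsilon)\times B(0,1+o(1))$. By Lemma 10(iii), perturbations of $w$ of size at most $1/m+CJ^{1/4}e^{-J/(k-1)}=o(1)$ bring the second component within $o(1)$ of any unit vector. This leaves a budget $\varepsilon-o(1)$ for $z'$.

A convex function attains its maximum over a ball on the boundary sphere. By dominated convergence, the rescaled objective therefore converges, for every $\Theta$, to
$$\mathcal L_\infty(\Theta)=\mathbb E\max\{\ell(x;\Theta):x\in B(z',\varepsilon)\times B(0,1)\}.$$
Apply Lemma 1(a) and (c), in the form proved in A.1, with the adversarial example $\big(z'+\varepsilon z'/|z'|,\ w/|w|\big)$. They show that the unique minimizer of $\mathcal L_\infty$ is
$$\big(0,\ \operatorname{diag}(c_qI_q,\ I_k/k)\big).$$

In the variables of (5), all these objectives are convex. Their pointwise convergence is thus locally uniform, and their minimizers converge to the minimizer of $\mathcal L_\infty$. Undoing the rescaling, the leading block of $\Sigma_{G_\sigma}$ tends to $c_q\Lambda_q$, and
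$$\alpha(G_\sigma)=(1+o(1))\frac{2J}k=\Big(1-\frac1k+o(1)\Big)\log\frac1{\sigma^2}.\qquad\square$$
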